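# Approximating Minimum Size {1,…,k}-Connected Networks with Single-Source or Vertex-Type Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum size $\{1,\dots,k\}$-vertex-connectivity problem, every pair of vertices asks for between 1 and $k$ internally disjoint paths, and these must be provided with the fewest edges. Sparse certificates give a $k$-approximation. We give randomized algorithms with expected ratio $O(\sqrt k\log^{3/2}k)$ for two standard classes of requirements. In the first, all pairs that need more than one path share a vertex, and the running time is polynomial for all $k$. In the second, each vertex has a type and a pair requires the smaller of its two types. Here the running time is polynomial for every fixed $k$, and whenever $k\le n^{1/6}$ on $n$ vertices. We also analyse the local optimization heuristic that deletes redundant edges: with one source and $t$ terminals it leaves at most $6n+O(k^4t)$ edges. Arbitrary pairwise requirements remain open.

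## 1 Introduction

A network usually has to connect all of its sites, while only some of them need protection against many failures. This leads to design problems in which every connectivity requirement is positive but the requirements differ widely. We ask how much easier to approximate such problems are when all edges cost the same.

**Problem statement.** An instance of the vertex-connectivity Survivable Network Design Problem (VC-SNDP) consists of a graph $G=(V,E)$ and integer requirements $r_{uv}\le k$. A subgraph is *feasible* if it contains $r_{uv}$ internally disjoint paths between every pair $u,v$. In the unweighted $\{1,\dots,k\}$-VC problem all requirements are positive, and the number of edges is to be minimized.

The requirements are *single-source* if all pairs with $r_{uv}>1$ contain a common vertex. They are *vertex-type* requirements if $r_{uv}=\min(\rho_u,\rho_v)$ for given integers $\rho_v$, as in the model of Grötschel, Monma and Stoer [7].

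**Previous results for general cases.** With arbitrary edge weights, the edge-connectivity version has a 2-approximation, due to Jain [8]. For VC-SNDP, Chuzhoy and Khanna [4] obtained ratio $O(k^3\log n)$. For one source, Nutov [15] obtained $O(k^2)$, and $O(k\log k)$ when all terminals have the same requirement. Ratio $O(k\log k)$ is also known for making a set of at least $2k$ terminals pairwise $k$-connected [16]. Minzer and Zheng [13] showed that the weighted single-source problem is hard to approximate within $k^{1/5-\varepsilon}$, under randomized reductions.

**Unweighted problems.** If all requirements equal $k$, Cheriyan and Thurimella [2] achieve ratio $1+1/k$. Krysta [11] studied unequal positive requirements and gave a $3/2$-approximation for $k=2$. He pointed out that zero requirements bring back the weighted problem, since edges can then be subdivided. For positive requirements and general $k$, he noted that the sparse certificates of Nagamochi and Ibaraki [14] give ratio $k$. We know of no earlier ratio $o(k)$ for either class above, even when the only requirement values are $1$ and $k$.

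**Our contributions.** We prove the following results for unweighted graphs. The algorithms are randomized and always return a feasible solution. Their ratios hold in expectation.

1. Single-source $\{1,\dots,k\}$-VC has ratio $O(\sqrt k\log^{3/2}k)$. More generally, the ratio is $O(\sqrt{\tau k}\log^{3/2}k)$ if $\tau$ vertices meet all pairs with requirement above $\sqrt k$ (Theorem 1).
2. Vertex-type $\{1,\dots,k\}$-VC has ratio $O(\sqrt k\log^{3/2}k)$, in polynomial time for every fixed $k$ and whenever $k\le n^{1/6}$ (Theorem 2).
3. Every edge-minimal graph that joins each of $t$ terminals to a source by a prescribed number of disjoint paths, at most $k$, has at most $6n+O(k^4t)$ edges (Theorem 4).

The requirement values are arbitrary, and the ratios do not depend on $n$. We do not improve on ratio $k$ for unrestricted pairwise requirements.

The algorithm first samples edges from an LP solution, at about $\sqrt k$ times its cost. After this, a long nested sequence of violated cuts must enclose many vertices. The second phase uses this fact to repair the solution with about $\sqrt k\,n$ edges. Either some group of terminals can be augmented cheaply, or $4k$ groups can cheaply reach one vertex and then be reorganized into $2k$ groups. The last few groups are handled by the third result, which avoids a factor depending on $n$.

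Several ingredients come from earlier work. Covering narrow cuts by LP rounding, and paying for wide ones by counting vertices, comes from algorithms for directed spanners [1, 5]. Reducing the largest deficiency first is due to Goemans et al. [6]. Buying several paths to one vertex follows the spider algorithms of [3, 10], and our use of cores and their boundaries follows Nutov [15]. The auxiliary source in Section 2.1 is from Khuller and Raghavachari [9]. Bounds on how often a fixed number of path systems can branch are known from network coding [12, 17]. What we need from Theorem 4 is its linear dependence on the number of terminals.

**Organization of the paper.** Section 2 begins with notation. Section 2.1 reduces vertex types to a single source, Section 2.2 gives the main algorithm, and Section 2.3 derives its further consequences. Section 2.4 analyses local optimization. Section 3 lists open questions.

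## 2 Preliminaries

Graphs are simple and undirected, and $n=|V|$. We assume that $G$ is feasible and that $2\le k<n$. A spanning subgraph is identified with its edge set, and $\mathit{opt}$ is the optimum size. Zero requirements are allowed unless we speak of $\{1,\dots,k\}$-VC.

A *cut* is a pair $\mathbf S=(S,S^+)$ with $S\subseteq S^+\subseteq V$. Its *inner part* is $S$, its *outer part* is $S^+$, and its *boundary* is $\partial\mathbf S=S^+\setminus S$. It *separates $u$ from $v$* if $u\in S$ and $v\notin S^+$. An edge *crosses* $\mathbf S$ if one end, its *tail*, lies in $S$ and the other, its *head*, lies outside $S^+$. The *elements* of $\mathbf S$ in a subgraph $H$ are its boundary vertices and the edges of $H$ that cross it. Their number is the *capacity* $c_H(\mathbf S)$.

Inclusion, intersection and union of cuts are taken componentwise. The complement of $\mathbf S$ is $\overline{\mathbf S}=(V\setminus S^+,V\setminus S)$, and $\mathbf S\setminus\mathbf S'=\mathbf S\cap\overline{\mathbf S'}$. We use Menger's theorem and two standard inequalities.

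**Proposition 1** *The maximum number of internally disjoint $u$–$v$ paths in $H$ equals the minimum capacity of a cut separating $u$ from $v$. Moreover, $c_H(\mathbf S)+c_H(\mathbf S')$ is at least each of*
$$c_H(\mathbf S\cap\mathbf S')+c_H(\mathbf S\cup\mathbf S')\quad\text{and}\quad c_H(\mathbf S\setminus\mathbf S')+c_H(\mathbf S'\setminus\mathbf S).$$

**Proposition 2 ([14])** *For every integer $h\ge1$, one can find in polynomial time a subgraph with at most $hn$ edges that satisfies all requirements of value at most $h$.*

Let $x\in[0,1]^E$ minimize $x(E)=\sum_e x_e$ subject to
$$|\partial\mathbf S|+\sum_{e\text{ crosses }\mathbf S}x_e\ \ge\ r_{uv}\qquad\text{whenever }\mathbf S\text{ separates }u\text{ from }v. \tag{1}$$
This program is solvable in polynomial time, using maximum flows for separation. By Propositions 1 and 2, $x(E)\le\mathit{opt}\le kn$.

A feasible subgraph is *0-opt* if deleting any edge makes it infeasible. One is obtained from $G$ by deleting redundant edges one at a time.

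### 2.1 Decomposing into subproblems

Consider a vertex-type instance of $\{1,\dots,k\}$-VC, and let $U$ consist of $k$ vertices of largest type. We form two subproblems.

- Instance $I'$ adds a new vertex $s$ adjacent to all of $U$. It requires $\rho_t$ paths between $s$ and each $t\in V\setminus U$, and one path between all other pairs.
- Instance $I''$ keeps the graph $G$ and only the requirements between vertices of $U$.

**Lemma 1** *The optimum of $I'$ is at most $\mathit{opt}+k$. If $H'$ is feasible for $I'$ and $H''$ is feasible for $I''$, then $(H'-s)\cup H''$ is feasible for the original instance.*

**Proof:** Add the $k$ edges at $s$ to an optimal solution. Suppose that a cut $\mathbf S$ of capacity less than $\rho_t$ separates some $t\notin U$ from $s$. Each vertex of $U\cap S^+$ contributes an element, namely itself or its edge to $s$. Hence some $u\in U$ lies outside $S^+$. This contradicts $r_{tu}=\rho_t$.

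For the second claim, suppose that $\mathbf S$ separates $u$ from $v$ and has capacity less than $r_{uv}$ in $(H'-s)\cup H''$. Then $S$ contains a vertex of $U$ of type at least $r_{uv}$. This is clear if $u\in U$. If $u\notin U$, every vertex of $U$ has such a type, and $S$ meets $U$ because otherwise $\mathbf S$ would violate the requirement between $u$ and $s$ in $H'$. The same argument applies to $\overline{\mathbf S}$. Thus $\mathbf S$ violates a requirement of $I''$, a contradiction. ∎

### 2.2 Application to single-source requirements

The algorithm has a parameter $\beta$ with $1\le\beta\le k$. Its first phase applies to arbitrary requirements. Its second phase treats one source at a time. Edges of $G$ outside the current subgraph $H$ are called *links*.

#### 2.2.1 The algorithm – phase 1

Set $\theta=32\beta\ln k$. Put each edge $e$ into $H_0$ independently with probability $\min(1,2\theta x_e)$. The expected size of $H_0$ is $O(\beta\log k)\cdot\mathit{opt}$.

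The weights in the next lemma are used only in the analysis.

**Lemma 2** *There are vertex weights $w\ge1$, depending on $H_0$, with $\mathbb E[w(V)]\le4n$ and the following property. Let $H\supseteq H_0$, let $\mathbf S$ separate $u$ from $v$, and let $c_H(\mathbf S)\le r_{uv}-d$ with $d>0$. Then the set of ends of the links crossing $\mathbf S$ has weight at least $\beta d$.*

**Proof:** Put $Z_e=x_e-1$ if $e\in H_0$, and $Z_e=x_e$ otherwise. We have $\mathbb E[\exp(\theta Z_e)]\le1$. This is clear if $e$ is sampled with probability one. Otherwise
$$\mathbb E[\exp(\theta Z_e)]=\exp(\theta x_e)\bigl(1-2\theta x_e(1-\exp(-\theta))\bigr)\le \exp(\theta x_e)(1-\theta x_e)\le1 .$$

Call $e$ *significant* if $x_e\ge k^{-3}$. There are at most $k^4n$ significant edges. So at most $2n/k^2$ vertices, called *hubs*, meet more than $k^6$ of them. Let $G^*$ be the graph of significant edges on the other vertices.

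Call a pair of disjoint sets $A,B$ *bad* if $A\cup B$ induces a connected subgraph of $G^*$, and the sum of $Z_e$ over the significant edges between $A$ and $B$ exceeds $|A\cup B|/(2\beta)$. By Markov's inequality, a fixed pair with $|A\cup B|=a$ is bad with probability at most $\exp(-\theta a/(2\beta))=k^{-16a}$.

A vertex lies in at most $k^{12a}$ connected sets of size $a$, since each is traced by a walk of length $2(a-1)$. Each such set has $2^a\le k^a$ partitions. Hence a vertex belongs to some bad pair with probability at most $\sum_{a\ge1}k^{-3a}\le k^{-2}$. Give weight $k^2$ to hubs and to vertices of bad pairs, and weight 1 to the rest. Then $\mathbb E[w(V)]\le4n$.

Now let $A$ and $B$ be the sets of tails and heads of the links crossing $\mathbf S$. By (1), the $x$-value of the crossing edges exceeds the number of crossing edges of $H$ by at least $d$. Every crossing edge that does not join $A$ to $B$ lies in $H$ and has $x_e\le1$. Since $H_0\subseteq H$, the sum of $Z_e$ over the edges between $A$ and $B$ is therefore at least $d$.

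Suppose that $w(A\cup B)<\beta d$. As $\beta d\le\beta k\le k^2$, all these vertices have weight 1, and $a=|A\cup B|<\beta d$. No component of $G^*[A\cup B]$ gives a bad pair, so the significant edges contribute at most $a/(2\beta)$. The other edges contribute at most $a^2/(4k^3)\le a/(4\beta)$. The total is less than $d$, a contradiction. ∎

From now on fix a source $s$ and a set $T$ of terminals, and write $r_t=r_{ts}$.

**Lemma 3** *Let $H\supseteq H_0$ and $1\le j\le k$. Let $\mathbf S_0\subseteq\dots\subseteq\mathbf S_\ell$ be cuts, each of which separates some terminal $t$ from $s$ and has capacity at most $r_t-j$. If no link crosses two consecutive cuts, then*
$$\ell\le\frac{4w(S_\ell)}{\beta j}+\frac{3k}{j}.$$

**Proof:** Let $0<i<\ell$. Links crossing $\mathbf S_i$ have their tails in $S_i\setminus S_{i-1}$ and their heads in $S_{i+1}^+\setminus S_i^+$. Put $Y_i=\partial\mathbf S_\ell\cap(S_{i+1}^+\setminus S_i^+)$. These sets are disjoint and $|\partial\mathbf S_\ell|<k$. So all but at most $2k/j$ indices satisfy $|Y_i|\le j/2$.

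For each such index, apply Lemma 2 with $d=j/2$ to the cut $(S_i,S_i^+\cup Y_i)$. The ends of its crossing links lie in $S_\ell$ and weigh at least $\beta j/2$. Over all indices, a vertex is counted at most once as a tail and once as a head. Thus $2w(S_\ell)\ge(\ell-1-2k/j)\beta j/2$, which gives the claim. ∎

#### 2.2.2 The algorithm – phase 2

We maintain a subgraph $H\supseteq H_0$ and a set $R\subseteq T$ of *deferred* terminals, initially empty. The deferred terminals are served at the end. A cut is *relevant for $t$* if it separates $t$ from $s$ and its inner part contains no $z\in R$ with $r_z\ge r_t$.

The phase runs in stages $j=k,k-1,\dots,1$. During stage $j$,
$$c_H(\mathbf S)\ge r_t-j\qquad\text{whenever }\mathbf S\text{ is relevant for }t. \tag{2}$$
This holds trivially for $j=k$. A relevant cut attaining equality is *tight for $t$*, and a terminal with a tight cut is *active*. A stage ends when no active terminal remains.

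**Lemma 4** *Assume (2) for some $j\ge0$. Let $\mathbf S$ be tight for $t$ and $\mathbf S'$ tight for $t'$.*

1. *If $t\in S'$, then $\mathbf S\cap\mathbf S'$ is tight for $t$ and $\mathbf S\cup\mathbf S'$ is tight for $t'$.*
2. *If $t\notin S'^+$ and $t'\notin S^+$, then $\mathbf S\setminus\mathbf S'$ is tight for $t$.*

**Proof:** In case 1 we have $r_t\le r_{t'}$, since otherwise $\mathbf S'$ would be relevant for $t$ and would violate (2). Hence the intersection is relevant for $t$ and the union is relevant for $t'$. In case 2 the two differences are relevant for $t$ and $t'$, respectively. In both cases, Proposition 1 and (2) force both new cuts to be tight. ∎

In particular, each active terminal $t$ has a smallest tight cut $\mathbf C_t$, its *core*. For active terminals write $t\preceq t'$ if $t\in C_{t'}$. By Lemma 4 this implies $\mathbf C_t\subseteq\mathbf C_{t'}$, so $\preceq$ is a preorder. A *nest* is a nonempty set of pairwise comparable active terminals. Adding links only destroys tight cuts, so terminals that remain active remain comparable.

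**Lemma 5** *If the inner parts of the cores of some active terminals share a vertex $u$, then these terminals can be partitioned into fewer than $2k$ nests in polynomial time.*

**Proof:** Let $t,t'$ be incomparable. If $t\notin\partial\mathbf C_{t'}$ and $t'\notin\partial\mathbf C_t$, then $\mathbf C_t\setminus\mathbf C_{t'}$ is tight for $t$ by Lemma 4. Its inner part omits $u$, contradicting the minimality of $\mathbf C_t$. So one of the two terminals lies in the boundary of the other's core.

Each boundary has at most $k-1$ vertices. Hence $a$ pairwise incomparable terminals satisfy $\binom a2\le a(k-1)$, that is, $a<2k$. Dilworth's theorem gives the partition. ∎

For a nest $N$, let $\mathcal F_N$ be the family of cuts that are tight for some terminal of $N$. By the first part of Lemma 4, it is closed under intersection and union. For a vertex $v$, let $\mathbf K_v$ be its smallest member whose outer part contains $v$, if there is one.

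We define the *balls* of $N$ as follows. Ball $\mathbf B_0$ is the smallest member of $\mathcal F_N$. Ball $\mathbf B_{i+1}$ is the union of $\mathbf B_i$ and the cuts $\mathbf K_v$, over all heads $v$ of links crossing $\mathbf B_i$. If some such $\mathbf K_v$ does not exist, $\mathbf B_{i+1}$ is undefined.

No link crosses two consecutive balls. Since $G$ is feasible and $j\ge1$, every ball is crossed by a link, so the sequence has at most $n$ terms. Cores and balls can be found by maximum flow computations in the usual vertex-split digraph.

**Lemma 6** *If $u\in B_i$, one can find at most $i$ links such that every member of $\mathcal F_N$ crossed by none of them has $u$ in its inner part. If $\mathbf B_i$ is the last ball, one can find at most $i+1$ links that together cross every member of $\mathcal F_N$.*

**Proof:** We prove the first claim by induction, the case $i=0$ being clear. Let $u\in B_{i+1}\setminus B_i$. Then $u\in K_v$ for the head $v$ of a link $u'v$ with $u'\in B_i$. Add this link to the set found for $u'$. An uncrossed member has $u'$ in its inner part, hence $v$ in its outer part, and therefore contains $\mathbf K_v$.

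For the second claim, do the same with a head $v$ for which $\mathbf K_v$ does not exist. Then no uncrossed member exists. ∎

**Stage $j$.** Start with one nest for each active terminal. While the number $m$ of nests exceeds $n/k^6$, find the least $\ell\ge0$ for which one of the following cases applies, and carry out that case.

1. *Some nest has no ball $\mathbf B_\ell$.* By Lemma 6, add at most $\ell$ links that make all its terminals inactive.
2. *Some vertex $u$ lies in $B_\ell$ for $4k$ different nests.* By Lemma 6, add at most $\ell$ links for each of these nests, so that $u\in C_t$ for each of their terminals $t$ that stays active. Repartition these terminals by Lemma 5.

After each step, remove inactive terminals and empty nests.

When $m\le n/k^6$, take each remaining nest and each requirement value occurring in it, and defer a $\preceq$-least terminal of the nest with that value. Every tight cut of a terminal $t$ now has a deferred terminal with requirement $r_t$ in its inner part, so it ceases to be relevant. Hence (2) holds for $j-1$.

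After stage 1, add to $H$ a 0-opt subgraph of $G$ for the requirements between $R$ and $s$.

#### 2.2.3 Analysis and approximation guarantee

We use Theorem 4, which is proved in Section 2.4 without reference to the algorithm.

**Lemma 7** *Phase 2 satisfies all requirements between $T$ and $s$. The expected number of edges that it adds is*
$$O\!\left(\frac{kn\log^2k}{\beta}+k|T|\log k\right).$$

**Proof:** *Feasibility.* Let a cut separate $t$ from $s$. If it is relevant for $t$ at the end, its capacity is at least $r_t$ by (2) with $j=0$. Otherwise it separates from $s$ a deferred terminal whose requirement is at least $r_t$, and the last step gives it enough capacity.

*Size.* Consider a step of stage $j$ with $m$ nests and $\ell\ge1$. Neither case applied to $\ell-1$. So every nest has a ball $\mathbf B_{\ell-1}$, and each vertex lies in fewer than $4k$ of their inner parts. One of these inner parts has weight at most $4k\,w(V)/m$. Lemma 3 gives
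$$\ell\le f(m):=\frac{16k\,w(V)}{\beta jm}+\frac{4k}{j}.$$

Case 1 removes a nest using at most $\ell$ links. Case 2 removes at least $2k$ nests using at most $4k\ell$ links. Thus a step costs at most $2f(m)$ per nest removed. Since $f$ is decreasing and steps occur only while $m>n/k^6$, the stage costs at most
$$2\sum_{i=1}^{|T|}f\bigl(\max(i,n/k^6)\bigr)=O\!\left(\frac{k\,w(V)\log k}{\beta j}+\frac{k|T|}{j}\right).$$
Summing over $j$ and using $\mathbb E[w(V)]\le4n$ gives the stated bound for the stages.

Each stage defers at most $k\cdot n/k^6$ terminals, so $|R|\le n/k^4$. By Theorem 4 the last step adds $O(n)$ edges. This is within the bound because $\beta\le k$. ∎

**Theorem 1** *Consider unweighted $\{1,\dots,k\}$-VC, and suppose that some $\tau\ge1$ vertices meet every pair with requirement greater than $\sqrt k$. A randomized polynomial time algorithm finds a feasible subgraph of expected size $O(\sqrt{\tau k}\log^{3/2}k)\cdot\mathit{opt}$. In particular, single-source requirements admit ratio $O(\sqrt k\log^{3/2}k)$.*

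**Proof:** A maximal matching on these pairs gives such a set of at most twice the minimum size, so we may assume that the set is known. Put $h=\lceil\sqrt{\tau k}\rceil$ and $\beta=\sqrt{\tau k\ln k}$. All requirements are positive, so $n\le2\,\mathit{opt}$. If $\beta>k$, Proposition 2 alone gives the claimed ratio.

Otherwise, satisfy all requirements up to $h$ by Proposition 2. Run phase 1 once. Then run phase 2 from each of the $\tau$ vertices $s$, with the terminals $t$ satisfying $r_{ts}>h$. These terminals have degree greater than $h$ in any solution, so each run has $|T|\le2\,\mathit{opt}/h$. By Lemma 7 the expected total is
$$O\!\left(hn+\beta\,\mathit{opt}\log k+\frac{\tau kn\log^2k}{\beta}+\frac{\tau k\,\mathit{opt}\log k}{h}\right)=O(\sqrt{\tau k}\log^{3/2}k)\cdot\mathit{opt}.\qquad∎$$

### 2.3 Algorithms for vertex types and for zero requirements

**Theorem 2** *For unweighted $\{1,\dots,k\}$-VC with vertex-type requirements, a randomized polynomial time algorithm finds a feasible subgraph of expected size*
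$$O(\sqrt k\log^{3/2}k)\cdot\mathit{opt}+O(k^6).$$
*Consequently, ratio $O(\sqrt k\log^{3/2}k)$ is achievable in polynomial time whenever $k\le n^{1/6}$, and for every fixed $k$.*

**Proof:** Use Lemma 1. Instance $I'$ is single-source and has optimum at most $\mathit{opt}+k\le2\,\mathit{opt}$, so Theorem 1 applies. Instance $I''$ has fewer than $k^2$ pairs with positive requirement. By Theorem 3 below, a 0-opt solution for it has at most $n+O(k^6)$ edges.

If $n\ge k^6$, the additive term is $O(\mathit{opt})$. If $n<k^6$, exhaustive search takes time depending only on $k$. ∎

Lemma 7 does not need positive requirements. It therefore also gives a bound in terms of $n$ when the other vertices need not be connected.

**Corollary 1** *The unweighted problem of joining each terminal of $T$ to $s$ by $k$ internally disjoint paths, with no other requirements, has a randomized $O(n^{1/3}\log^2n)$-approximation.*

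**Proof:** If $|T|\le n^{1/3}$, take a minimum cost flow for each terminal. If $k\le n^{1/3}$, use the $O(k\log k)$-approximation of [15]. Otherwise run both phases with $\beta=n^{1/3}$. We have $k|T|\le2\,\mathit{opt}$, and hence $kn/\beta\le2n^{1/3}\mathit{opt}$. Lemma 7 gives the result. ∎

### 2.4 Local optimization heuristics

We now bound the size of a 0-opt subgraph $H$. A *demand* is a pair with positive requirement, with its two ends listed in a fixed order. For each demand $(a,b)$, fix $r_{ab}$ internally disjoint paths in $H$, directed from $a$ to $b$. In this section a cut is *tight* for the demand if it separates $a$ from $b$ and has capacity $r_{ab}$. We use three observations.

- **(P1)** Every edge of $H$ crosses a tight cut, since it cannot be deleted.
- **(P2)** If $\mathbf S$ is tight for a demand, each of its paths contains exactly one element of $\mathbf S$, and every element lies on one of these paths. A path lies in $S$ before its element and outside $S^+$ after it.
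- **(P3)** If $v$ is an end of an edge crossing a tight cut, and $v$ is not an end of the demand, then moving $v$ to the boundary gives another tight cut.

#### 2.4.1 Arbitrary demands

**Lemma 8** *Let $d,d'$ be two demands. At most $8k^2$ edges have all of the following properties: they cross a cut tight for $d$, they lie on no path of $d'$, and they have an end in the boundary of a cut tight for $d'$.*

**Proof:** By (P2), each such edge lies on a path of $d$. We show that at most $4k^2$ of them are directed towards an end of the stated kind. Reversing $d$ then bounds the others.

Split each vertex $v$ into an arc $v_{\rm in}v_{\rm out}$, and replace each edge $uv$ by the arcs $u_{\rm out}v_{\rm in}$ and $v_{\rm out}u_{\rm in}$. A cut $\mathbf S$ corresponds to the node set
$$[\mathbf S]=\{v_{\rm in}:v\in S^+\}\cup\{v_{\rm out}:v\in S\},$$
and its elements correspond to the arcs leaving this set. Let $F$ be the set of arcs on the paths of $d$. Define $F_1$ in the same way for $d'$, and $F_2$ for $d'$ with its direction reversed. Each of these flows uses every arc leaving one of its tight sets, and no arc entering it.

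For $i=1,2$, let $\Delta_i$ consist of the arcs of $F\setminus F_i$ and the reversals of the arcs of $F_i\setminus F$. Then no arc of $\Delta_i$ enters a tight set of $F$, and no arc of $\Delta_i$ leaves a tight set of $F_i$. As a difference of two flows of value at most $k$, $\Delta_i$ decomposes into cycles and at most $2k$ paths.

The arc $u_{\rm out}v_{\rm in}$ of a counted edge belongs to both $\Delta_1$ and $\Delta_2$. It leaves a tight set of $F$, so it lies on no closed walk in $\Delta_1\cup\Delta_2$. It therefore lies on a path $P_1$ of the first decomposition and a path $P_2$ of the second.

Suppose that two counted edges give the same pair $(P_1,P_2)$. They occur in the same order on both paths, since otherwise they would lie on a closed walk. Let the first be directed towards $v\in\partial\mathbf S'$, where $\mathbf S'$ is tight for $d'$. From $v_{\rm in}$ onwards, $P_1$ stays in $[\mathbf S']$ and $P_2$ stays in $[\overline{\mathbf S'}]$. These two sets share no out-node, yet the arc of the second edge starts at an out-node. This is a contradiction, so there are at most $(2k)^2$ counted edges. ∎

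**Theorem 3** *A 0-opt subgraph for $D$ demands, each of value at most $k$, has at most $n+O(k^2D^2)$ edges.*

**Proof:** Every edge lies on a path of some demand. So the at most $2D$ ends of demands have degree at most $kD$ each. By (P1) and (P3), every other non-isolated vertex $v$ lies in the boundary of a cut tight for some demand $d'$. Two edges at $v$ lie on paths of $d'$. Each further edge at $v$ is counted by Lemma 8 for some pair $(d,d')$. The sum of all degrees is thus at most $2n+O(k^2D^2)$. ∎

#### 2.4.2 Demands with a common source

Now let the demands be $(t,s)$ for $t\in T$. Lemma 4 applies with $j=0$ and $R=\emptyset$.

**Lemma 9** *Let $\mathbf S_1,\mathbf S_2,\mathbf S_3$ be tight for $t_1,t_2,t_3$, with $t_a\notin S_b^+$ whenever $a\ne b$. Then no vertex of $S_1\cap S_2\cap S_3$ lies on a path of $t_1$.*

**Proof:** For $\{a,b,c\}=\{1,2,3\}$ put $\mathbf N_a=(\mathbf S_a\setminus\mathbf S_b)\setminus\mathbf S_c$. By Lemma 4, applied twice, $\mathbf N_a$ is tight for $t_a$.

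Every element of some $\mathbf N_a$ is an element of some $\mathbf S_b$. An element common to $\mathbf N_a$ and $\mathbf N_b$, with $a\ne b$, is common to $\mathbf S_a$ and $\mathbf S_b$. So no element occurs more often in the three new cuts than in the three old ones. The total capacities agree, hence every element occurs equally often in both triples.

Suppose that an initial segment $P$ of a path of $t_1$ ends in $S_1\cap S_2\cap S_3$. By (P2), $P$ lies in $S_1$. So it contains no element of $\mathbf N_2$ or $\mathbf N_3$, and at most one element of $\mathbf N_1$. But $P$ starts outside $S_2^+\cup S_3^+$ and ends in $S_2\cap S_3$, so it contains an element of $\mathbf S_2$ and an element of $\mathbf S_3$. This gives at least two old occurrences and at most one new occurrence, a contradiction. ∎

**Lemma 10** *Let distinct edges $e_1,e_2,e_3$ cross cuts $\mathbf S_1,\mathbf S_2,\mathbf S_3$ that are tight for $t_1,t_2,t_3$, respectively. If the three edges have a common tail $v\notin\{t_1,t_2,t_3\}$, then $t_a\in\partial\mathbf S_b$ for some $a\ne b$.*

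**Proof:** Suppose that $t_a\in S_b$ with $a\ne b$. Then $\mathbf S_a\cap\mathbf S_b$ is tight for $t_a$ and is crossed by both $e_a$ and $e_b$. By (P2), two paths of $t_a$ pass through $v$, which is impossible. So if the conclusion fails, we have $t_a\notin S_b^+$ for all $a\ne b$. Since $v$ lies on a path of $t_1$, this contradicts Lemma 9. ∎

**Theorem 4** *A 0-opt subgraph for demands $(t,s)$, $t\in T$, each of value at most $k$, has at most $6n+O(k^4|T|)$ edges.*

**Proof:** Call a tight cut *rich* if it is tight for at least $2k$ terminals, and *poor* otherwise.

*Edges that cross a rich cut.* Fix one rich cut for each such edge. Suppose that three of these edges have the same tail $v$. Their cuts have at most $k-1$ boundary vertices each. So each of the three cuts is tight for a terminal that differs from $v$ and avoids the other two boundaries. This contradicts Lemma 10. Hence there are at most $2n$ such edges.

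*Cuts for the remaining edges.* By (P1), each remaining edge $e$ crosses a poor cut $\mathbf S$ that is tight for some terminal $t$. Call $t$ the *owner* of $e$. For each owner $t$, fix an inclusion-maximal poor cut $\mathbf M_t$ among those tight for $t$.

The tail of $e$ lies in $M_t$. Otherwise, by (P2), its head would lie outside $M_t^+$. Then $e$ would cross $\mathbf S\cup\mathbf M_t$, which is tight for $t$ and rich by maximality. We may therefore replace $\mathbf S$ by $\mathbf S\cap\mathbf M_t$, and assume that the cut of $e$ is contained in $\mathbf M_t$.

*Pairs of owners.* Say that an owner $t$ *sees* a terminal $t'\ne t$ if $t'$ lies in $M_t^+$ and on a path of $t$. We claim that there are at most $13k^2|T|$ such pairs. At most $k|T|$ of them have $t'\in\partial\mathbf M_t$.

For the rest, fix $t'$ and a requirement value $r$. Let $Q$ be the set of owners $t$ that have requirement $r$, see $t'$, and satisfy $t'\in M_t$. Since $\mathbf M_t$ is poor, $M_t^+$ contains fewer than $3k$ terminals of requirement $r$. Join two members of $Q$ if one lies in the outer part of the other's cut. Every subgraph of this graph has average degree below $6k$, so the graph can be coloured with $6k$ colours. By Lemma 9, applied to the vertex $t'$, each colour has at most two members. Thus $|Q|\le12k$, and summing over $t'$ and $r$ proves the claim.

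*Counting the remaining edges.* At most $k|T|$ edges have their owner as their tail; set these aside. Call two other edges *related* if they have the same tail and the owner of one sees the owner of the other. Call an edge $e$ *charged* if it is related to an edge $e'$ and lies on no path of the owner of $e'$.

By (P3), the common tail lies in the boundary of a cut tight for the owner of $e'$. So Lemma 8 allows at most $8k^2$ charged edges for each ordered pair of owners. By the claim there are $O(k^4|T|)$ charged edges.

The paths of the owner of $e'$ use just one edge other than $e'$ at its tail. So each uncharged edge is related to at most one other uncharged edge. Among five uncharged edges with a common tail, three would therefore be pairwise unrelated. Lemma 10 rules this out, because by (P2) an owner sees every terminal in the boundary of the cut of one of its edges. Hence there are at most $4n$ uncharged edges.

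Adding these bounds proves the theorem. ∎

## 3 Conclusions

For unweighted networks with positive requirements, we have reduced the ratio $k$ given by sparse certificates to $O(\sqrt k\log^{3/2}k)$. This holds for a single source, and for vertex types when $k$ is fixed or at most $n^{1/6}$. We do not know whether the exponent $1/2$ is best possible for these classes, or whether the additive term in Theorem 2 can be removed in polynomial time.

The main remaining question is whether arbitrary pairwise requirements in $\{1,\dots,k\}$ admit ratio $o(k)$. Phase 1 already applies to them. The obstacle is phase 2, whose nests rely on a source that lies outside all the cuts considered.
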